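\documentclass[onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\prox}{prox}

\begin{document}

\title{\LARGE \bf Sharp Non-Ergodic Rates of Linear Time-Invariant Proximal Algorithms for Consensus Optimization and Economic Dispatch}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how fast the current iterate of a distributed algorithm with constant coefficients can converge when the costs are only closed and convex and a KKT pair exists. We consider algorithms in which each agent takes one proximal step per iteration and all other operations are linear and time-invariant. For variables of dimension at least two and any nondecreasing sequence $1\le\ell_k\le k$, such an algorithm can guarantee objective and feasibility errors of order $\ell_k/k$ if and only if $\sum_k 1/(k\ell_k)<\infty$. Thus the known rate $1/\sqrt k$ can be improved to $(\log k)^{1+\epsilon}/k$, but not to $(\log k)/k$. With finitely many states, $1/\sqrt k$ is asymptotically optimal, although $S$ extra vectors per agent give $O(S/k)$ during the first $2^S$ iterations. The upper bounds come from a modified linearized method of multipliers. They hold anew after a change of the costs or the demand, without a reset. They also hold on switching digraphs that are uniformly jointly strongly connected and have known out-degrees, with one communication round per iteration and a stepsize condition that depends only on the network. Given an iteration counter, the same scheme attains the non-ergodic rate $O(1/k)$ on these networks.
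\end{abstract}

\section{Introduction}
This paper concerns convex programs whose data are spread over a network of agents. In applications such as economic dispatch, the algorithm is part of the operation of the system. Its current iterate is implemented, the demand changes without notice, and links come and go. It is then desirable to have an update rule that is the same at every instant, together with a guarantee on the current iterate.

The agents may be coupled by a consensus constraint or by a balance equation. The two problems are dual to each other, and proximal primal--dual methods with constant stepsizes solve both on fixed undirected networks \cite{shi,chang,mirror}. Qiu and Lin \cite{qiu} proved that a linearized method of multipliers has non-ergodic objective and feasibility errors $O(1/\sqrt k)$ for both problems, with no smoothness or strong convexity. The same order is known for ADMM and is essentially tight for it \cite{he,davis}. In the related setting of smooth monotone games, no stationary linear gradient method with finite memory does better \cite{golowich}.

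The non-ergodic order $1/k$ is available from anchoring and acceleration \cite{lieder,lilin}, and Ref.~\cite{pu} recently carried a fast fixed-point iteration over to decentralized optimization. In high dimension, the order $1/k$ matches the communication lower bound of \cite{scaman}. These methods, however, have coefficients that depend on $k$. Their guarantees count from the moment at which a common counter is reset, so a local change of demand calls for a network-wide restart.

Less is known when the network switches. Subgradient-push uses diminishing stepsizes and has the ergodic rate $O(\log k/\sqrt k)$ \cite{push}. The geometric rates of \cite{diging} require smooth and strongly convex costs, and the $O(1/k)$ dual rate of \cite{kim} for coupled constraints requires strong convexity. Ref.~\cite{kovalev} attains the optimal number of communication rounds for Lipschitz objectives, with parameters that depend on the iteration and the target accuracy. We know of no non-ergodic bound of order $1/k$, or close to it, for general closed convex costs on switching digraphs.

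This paper identifies the rates that are compatible with constant coefficients, and shows that switching does not change their order. The contributions are the following.
\begin{enumerate}
\item We replace the proximal center in \cite{qiu} by a fixed mixture of moving averages. If a KKT pair exists, the resulting algorithm has non-ergodic objective and consensus errors $O(\ell_k/k)$, for any prescribed nondecreasing $\ell_k$ with $\sum_k1/(k\ell_k)<\infty$. Here $k$ counts from the last change of the data, which the agents need not detect.
\item We obtain the same rates, and the rate $O(1/k)$ when a counter is allowed, on uniformly jointly strongly connected digraphs with known out-degrees. All bounds carry over to the cost and the power mismatch in economic dispatch. In contrast, the original iteration can diverge under switching for every choice of stepsizes.
\item We prove that, in dimension at least two, the summability condition is necessary for all linear time-invariant algorithms with one proximal step per agent and iteration. With finitely many states, their worst-case error is not $o(1/\sqrt k)$. Nonlinear rules, such as adaptive restarts, are outside this class.
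\end{enumerate}

Several ingredients have precedents. Averaging past iterates goes back to Mann \cite{mann}. A moving average serves as a proximal center in \cite{zhangluo}, and mixtures of delayed centers appear in \cite{zhangjaillet}. Ref.~\cite{yamashita} adds passive filters to primal--dual dynamics to obtain asymptotic convergence. Our network filter combines higher-order dynamic consensus \cite{zhu}, push-sum \cite{push} and surplus variables \cite{cai}. The use of a monotone norm of successive differences follows \cite{he,qiu}. The lower bound applies the idea of Bode's resistance integral \cite{bode} to the classical example of two nearly parallel lines \cite{davis}.

Section~\ref{sec:con} presents the algorithm and its analysis for consensus optimization. Section~\ref{sec:ed} treats economic dispatch. Section~\ref{sec:low} gives the worst-case examples, and Section~\ref{sec:end} concludes.

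\textbf{Notation}: For a sequence, $\Delta z_k=z_k-z_{k-1}$. Norms are Euclidean or spectral, $\|z\|_W^2=z^{\rm T}Wz$, and $W^\dagger$ is the pseudoinverse. We write $1_n$ for the all-one vector and $J=1_n1_n^{\rm T}/n$. An $n\times n$ matrix acts on $\mathbb R^{np}$ through its Kronecker product with $I_p$. Finally, $\prox_g(u)=\argmin_y\{g(y)+\frac12\|y-u\|^2\}$ and $0^0=1$.

\section{Consensus Optimization}\label{sec:con}

\subsection{Problem Formulation}
A set of $n\ge2$ agents is to solve
\begin{equation}\label{P}
\min_{y\in\mathbb R^{np}}\ G(y)=\sum_{i=1}^n g_i(y_i)\qquad\text{s.t.}\quad y_1=\dots=y_n .
\end{equation}
Local constraints are included in $g_i$ as indicator functions.

\begin{assumption}\label{a:g}
Each $g_i:\mathbb R^p\to(-\infty,+\infty]$ is proper, closed and convex. There is a KKT pair $(y^*,\lambda^*)$, that is, $Jy^*=y^*$, $J\lambda^*=0$ and $\lambda^*\in\partial G(y^*)$.
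\end{assumption}

\begin{assumption}\label{a:net}
The network is of one of two types.
\begin{itemize}
\item[(F)] It is a fixed connected undirected graph with weighted Laplacian $\mathcal L$.
\item[(S)] It is a sequence of digraphs with self-loops, the union of any $B$ consecutive graphs is strongly connected, and each agent knows its current out-degree.
\end{itemize}
\end{assumption}

In case (S), the agents communicate through an \emph{averaging protocol}. This is a linear map $(\mathcal Su)_k=\sum_{l\le k}\Phi(k,l)u_l$, defined on sequences that vanish before a starting time, such that
\begin{equation}\label{prot}
\Phi(k,l)J=J\Phi(k,l)=J,\qquad \|\Phi(k,l)-J\|\le C_0\theta^{k-l}
\end{equation}
for some $C_0\ge1$ and $\theta\in(0,1)$. If geometrically mixing doubly stochastic weights $M_k$ are available, the recursion $z_k=M_kz_{k-1}+u_k$ is such a protocol. The next lemma removes the need for balanced weights.

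\begin{lemma}\label{l:prot}
In case (S) there is an averaging protocol that uses one communication round per iteration and whose constants $C_0,\theta$ depend only on $n$ and $B$.
\end{lemma}
\begin{proof}
Let $[M_k]_{ij}$ be the reciprocal of the out-degree of $j$ if $j\to i$ is a link at time $k$, and zero otherwise. Let $h_k=M_kh_{k-1}$, starting from $1_n$, and $H_k=\operatorname{diag}(h_k)$. From zero initial states, run
\begin{align*}
z^1_k&=H_k^{-1}M_kH_{k-1}z^1_{k-1}+u_k,\\
z^2_k&=M_kz^2_{k-1}+u_k-\Delta z^1_k,\qquad o_k=z^1_k+H_k^{-1}z^2_k,\\
z^3_k&=M_kz^3_{k-1}+u_k-\Delta o_k,
\end{align*}
and put $(\mathcal Su)_k=o_k+z^3_k$. Only states from time $k-1$ are transmitted, so one round suffices. Since $M_k$ is column stochastic, the last recursion gives $J\Phi=J$. For the impulse $1_n$ at time $l$, we have $z_k^1=1_n$ and $z^2_k=z^3_k=0$ for $k\ge l$. Hence $\Phi J=J$.

Call a sequence negligible if it is bounded by $C'\theta_1^{k-l}$, where $C'$ and $\theta_1<1$ depend only on $n$ and $B$. By \cite[Corollary~2]{push}, the entries of $h_k$ are at least $n^{-nB}$, and all columns of $M_k\cdots M_{l+1}$ differ negligibly from one stochastic vector. Therefore $M_k\cdots M_{l+1}-h_k1_n^{\rm T}/n$ is negligible. It follows that if $z_k=M_kz_{k-1}+f_k$ with $z_{l-1}=0$ and $f$ negligible, then $z_k-\frac1nh_k\sum_{j\ge l}1_n^{\rm T}f_j$ is negligible.

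Now apply an impulse $u\in\mathbb R^n$ of unit norm at time $l$. Up to negligible terms, $z^1_k=a1_n$ with $a=h_l^{\rm T}u/n$. By the preceding observation, $H_k^{-1}z^2_k=Ju-a1_n$, and so $o_k=Ju$, again up to negligible terms. The input of $z^3$ is thus negligible and has total sum zero. Hence $z^3$ is negligible, which proves \eqref{prot}.
\end{proof}

\subsection{Algorithm Development}
On a fixed network, the method of \cite{qiu} reads
\begin{equation}\label{old}
y_k=\argmin_y\Big\{G(y)-\langle\lambda_{k-1}-\rho t_{k-1},y\rangle+\frac\eta2\|y-y_{k-1}\|^2\Big\},\quad
t_k=\mathcal Ly_k,\quad \lambda_k=\lambda_{k-1}-\rho t_k .
\end{equation}
Its worst case is a slow oscillation: a mode of small frequency $\omega$ may be damped only at rate $\omega^2$. A weak pull toward an average over the last $1/\omega$ iterates damps that mode much more strongly. Since $\omega$ is unknown, we use one average for each time scale.

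Fix weights $1=\alpha_0\ge\alpha_1\ge\dots\ge0$ with $\sum_{s\ge0}\alpha_s\le2$, and window lengths $m_{s,k}\ge1$ with $m_{0,k}=1$. The iteration is
\begin{subequations}\label{alg}
\begin{align}
y_k&=\argmin_y\Big\{G(y)-\langle\lambda_{k-1}-\rho t_{k-1},y\rangle+\frac\eta2\sum_s\frac{\alpha_s}{m_{s,k}}\|y-c^s_{k-1}\|^2\Big\},\label{yup}\\
c^s_k&=c^s_{k-1}+(y_k-c^s_{k-1})/m_{s,k},\label{cup}\\
t_k&=\begin{cases}\mathcal Ly_k&\text{in case (F)},\\ y_k-\Delta\xi_k,\ \text{ where }\xi=\mathcal S(\mathcal S(\Delta y)),&\text{in case (S)},\end{cases}\label{tup}\\
\lambda_k&=\lambda_{k-1}-\rho t_k.\label{lup}
\end{align}
\end{subequations}
Note that $c^0_k=y_k$. We study two designs.
\begin{itemize}
\item[(I)] \emph{Constant coefficients}: $m_{s,k}=2^s$ for $s=0,1,2,\dots$
\item[(II)] \emph{With a counter}: $s\in\{0,1\}$, $\alpha_1=1$ and $m_{1,k}=1+k/10^4$.
\end{itemize}
Step \eqref{yup} is $y_k=\prox_{G/\bar\eta_k}(u_k)$, where
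\begin{equation}\label{u}
\bar\eta_k=\eta\sum_s\frac{\alpha_s}{m_{s,k}},\qquad
u_k=\frac1{\bar\eta_k}\Big(\lambda_{k-1}-\rho t_{k-1}+\eta\sum_s\frac{\alpha_s}{m_{s,k}}c^s_{k-1}\Big).
\end{equation}
If infinitely many weights are positive, the last sum is a fixed convolution of the finitely many past iterates. Algorithm~\ref{A1} lists the local operations.

\begin{algorithm}[ht]
\caption{}\label{A1}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Each agent $i$ sets $y_i$, $\lambda_i$, $t_i$, $\xi_i$ and all $c_i^s$ to zero.
\FOR{each iteration $k$}
\STATE Agent $i$ forms $u_{i,k}$ by \eqref{u} and computes $y_{i,k}=\prox_{g_i/\bar\eta_k}(u_{i,k})$.
\STATE Agent $i$ updates its averages by \eqref{cup}.
\STATE After one communication round, agent $i$ obtains $t_{i,k}$ from \eqref{tup} and $\lambda_{i,k}$ from \eqref{lup}.
\ENDFOR
\end{algorithmic}
\end{algorithm}

To cover changing data, we place the origin of time at the last change. All variables vanish for $k\le-k_0$, where $k_0\ge0$. The costs are arbitrary for $-k_0<k\le0$ and equal $g_i$ for $k\ge1$. Design (I) uses neither $k$ nor $k_0$. In design (II) we take $k_0=0$.

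\subsection{Convergence Analysis}
In case (F), put $W=\mathcal L$ and $T=\kappa=1$. In case (S), put $W=I-J$, $T=2/(1-\theta)$ and $\kappa=4C_0^2T^2$. Throughout this subsection, Assumptions~\ref{a:g} and~\ref{a:net} hold, $\rho>0$, and
\begin{equation}\label{step}
\eta\ge16\kappa^2\rho\|W\| .
\end{equation}
Let $A=(\rho W/\eta)^{1/2}$ and $\vartheta=1-1/T$. Then $\kappa\|A\|\le1/4$ and $1\le T\le\kappa$. Define
\[
v_k=-A\sum_{l\le k}y_l,\qquad v^*=A^\dagger\lambda^*/\eta,\qquad Q_k=\sum_{j\ge0}\vartheta^j\|A\Delta y_{k-j}\|^2 .
\]
The error of the state at time zero is measured by
\begin{equation}\label{R}
R^2=\sum_s\alpha_s\|c_0^s-y^*\|^2+\|v_0-v^*\|^2+\sum_{j\ge0}\vartheta^j\|\Delta y_{-j}\|^2 .
\end{equation}
For $k_0=0$ we have $R^2\le2\|y^*\|^2+\|\lambda^*\|^2_{W^\dagger}/(\eta\rho)$.

We first show that the linearization and the switching together produce an error that is driven only by $A\Delta y$. This is the reason for applying $\mathcal S$ twice.

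\begin{lemma}\label{l:err}
We have $\lambda_{k-1}-\rho t_{k-1}=\eta A(v_k+\varepsilon_k)$, where $\|\varepsilon_k\|^2\le\kappa^2Q_k/T$. In particular, $\|A\varepsilon_k\|^2\le Q_k/(16T)$.
\end{lemma}
\begin{proof}
In case (S), \eqref{prot} gives $J\xi_k=J\sum_{l\le k}y_l$, so $\lambda_k=-\rho W(\sum_{l\le k}y_l-\xi_k)$. The same formula holds in case (F) with $\xi=0$. Thus $\lambda_k=\eta A(v_k+A\xi_k)$. Since $\lambda_{k-1}-\rho t_{k-1}=2\lambda_{k-1}-\lambda_{k-2}$, the claimed identity holds with
\[
\varepsilon_k=A(\Delta y_k+2\xi_{k-1}-\xi_{k-2}).
\]
This settles case (F). In case (S), $A\Phi(k,l)=(\Phi(k,l)-J)A$, and hence
\[
\|A\xi_k\|\le C_0^2\sum_{j\ge0}(j+1)\theta^j\|A\Delta y_{k-j}\|.
\]
As $\vartheta=\theta+1/T$, the binomial theorem gives $(j+1)\theta^j\le T\vartheta^{j+1}$. Using $\vartheta\ge1/2$, we obtain $\|\varepsilon_k\|\le4C_0^2T\sum_{j\ge0}\vartheta^j\|A\Delta y_{k-j}\|$. The Cauchy--Schwarz inequality and $\sum_j\vartheta^j=T$ complete the proof.
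\end{proof}

Let $F(y)=[G(y)-G(y^*)-\langle\lambda^*,y-y^*\rangle]/\eta$, so that $F\ge F(y^*)=0$. Put
\[
r_k=\sum_s\alpha_s\Delta c^s_k,\qquad w_k=r_k-A\varepsilon_k .
\]
By Lemma~\ref{l:err}, the optimality condition of \eqref{yup} and the definition of $v_k$ give, for $k\ge1$,
\begin{equation}\label{opt}
\gamma_k:=A(v_k-v^*)-w_k\in\partial F(y_k),\qquad \Delta v_k=-Ay_k .
\end{equation}
We shall use the three sums
\[
X_k=\sum_s\alpha_s\|\Delta c_k^s\|^2,\qquad D_k=\sum_s\alpha_sm_{s,k}\|\Delta c^s_k\|^2,\qquad D'_k=\sum_s\alpha_sm_{s,k}\|\Delta^2c^s_k\|^2 .
\]
They satisfy $\|\Delta y_k\|^2\le X_k\le D_k$, $\|r_k\|^2\le2X_k$ and $\|\Delta^2y_k\|^2\le D_k'$.

\begin{lemma}\label{l:one}
We have $\sum_{k\ge1}D_k\le\frac43R^2$. For $k\ge1$, moreover, $\|y_k-y^*\|\le R$, $\|v_k-v^*\|\le R$ and $\kappa^2Q_k\le R^2/6$.
\end{lemma}
\begin{proof}
Let $E_k=\sum_s\alpha_s\|c_k^s-y^*\|^2+\|v_k-v^*\|^2$. Since $y_k=c^s_{k-1}+m_{s,k}\Delta c^s_k$,
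\[
2\langle\Delta c_k^s,y_k-y^*\rangle=\|c_k^s-y^*\|^2-\|c^s_{k-1}-y^*\|^2+(2m_{s,k}-1)\|\Delta c_k^s\|^2 .
\]
Summing with weights $\alpha_s$, and using \eqref{opt} and $Ay^*=0$, we get
\begin{align*}
\Delta E_k+D_k+\|Ay_k\|^2&\le2\langle r_k,y_k-y^*\rangle+2\langle\Delta v_k,v_k-v^*\rangle\\
&=2\langle\varepsilon_k,Ay_k\rangle-2\langle\gamma_k,y_k-y^*\rangle\le\|\varepsilon_k\|^2+\|Ay_k\|^2 .
\end{align*}
The last sum in \eqref{R} equals $R^2-E_0$. Lemma~\ref{l:err} therefore gives
\[
\sum_{k=1}^K\|\varepsilon_k\|^2\le\frac1{16}\Big(\sum_{k=1}^KD_k+R^2-E_0\Big).
\]
Hence $E_K+\frac{15}{16}\sum_{k=1}^KD_k\le R^2$, which proves the first three claims. Finally, $\kappa^2Q_k\le\frac1{16}(R^2+\frac43R^2)\le R^2/6$.
\end{proof}

The next lemma provides a residual that decreases monotonically, even when the network switches. In both designs, $\beta_s=m_{s,k}-m_{s,k-1}$ is independent of $k$ and lies in $[0,1]$. Define
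\[
V_k=\sum_s\alpha_s(1+\beta_s)\|\Delta c_k^s\|^2+\|Ay_k\|^2+Q_k,\qquad U_k=V_k-2\langle A\varepsilon_k,\Delta y_k\rangle .
\]

\begin{lemma}\label{l:two}
We have $U_1\le4R^2$, and $U_k+\frac34D_k'\le U_{k-1}$ for $k\ge2$. For $k\ge1$,
\begin{gather}
\tfrac34V_k\le U_k\le\tfrac54V_k,\qquad \|w_k\|^2\le3(X_k+Q_k)\le4U_k,\qquad\|Ay_k\|^2\le4U_k,\label{res}\\
0\le F(y_k)\le\langle\gamma_k,y_k-y^*\rangle\le4R\sqrt{U_k}.\label{gap}
\end{gather}
\end{lemma}
\begin{proof}
By Lemma~\ref{l:err}, $2|\langle A\varepsilon_k,\Delta y_k\rangle|\le\frac14(Q_k+X_k)$ and $\|w_k\|\le\sqrt{2X_k}+\frac14\sqrt{Q_k}$. This proves \eqref{res}. Convexity, \eqref{opt} and Lemma~\ref{l:one} then give \eqref{gap}. Lemma~\ref{l:one} also gives $U_1\le\frac54(\frac83+\frac1{16}+\frac16)R^2\le4R^2$.

Let $k\ge2$. Taking differences in $y_k=c^s_{k-1}+m_{s,k}\Delta c^s_k$ yields
\begin{equation}\label{dy}
\Delta y_k=(1+\beta_s)\Delta c^s_{k-1}+m_{s,k}\Delta^2c^s_k=(1+\beta_s)\Delta c^s_k+(m_{s,k-1}-1)\Delta^2c^s_k .
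\end{equation}
Since $m_{s,k}\ge1+\beta_s$, the first expression shows that
\[
2\langle\Delta^2c^s_k,\Delta y_k\rangle\ge(1+\beta_s)\big(\|\Delta c^s_k\|^2-\|\Delta c^s_{k-1}\|^2\big)+m_{s,k}\|\Delta^2c_k^s\|^2 .
\]
We also have $2\langle\Delta^2v_k,\Delta v_k\rangle=\|Ay_k\|^2-\|Ay_{k-1}\|^2+\|A\Delta y_k\|^2$ and $\|A\Delta y_k\|^2=\Delta Q_k+Q_{k-1}/T$. Together with \eqref{opt} and $\langle\Delta\gamma_k,\Delta y_k\rangle\ge0$, these relations give
\begin{align*}
\Delta V_k+D_k'+Q_{k-1}/T&\le2\langle\Delta r_k,\Delta y_k\rangle+2\langle\Delta^2v_k,\Delta v_k\rangle\le2\langle A\Delta\varepsilon_k,\Delta y_k\rangle\\
&=2\langle A\varepsilon_k,\Delta y_k\rangle-2\langle A\varepsilon_{k-1},\Delta y_{k-1}\rangle-2\langle A\varepsilon_{k-1},\Delta^2y_k\rangle .
\end{align*}
By Lemma~\ref{l:err}, the last term has absolute value at most $\frac14(Q_{k-1}/T+D'_k)$. Hence $U_k+\frac34D'_k\le U_{k-1}$.
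\end{proof}

The gain over $1/\sqrt k$ comes from the following estimate. The averages control the motion of $y_k$, and convexity transfers this control to the consensus error.

\begin{lemma}\label{l:key}
For every $K\ge1$ and every $s$ with $\alpha_s>0$,
\[
KU_{2K}\le220\,\Lambda,\qquad\text{where }\ \Lambda=\frac1{\alpha_s}\Big(m_{s,2K}U_K+\frac{R^2}{m_{s,K}}\Big).
\]
\end{lemma}
\begin{proof}
Note that $\Lambda\ge U_K$ and $\Lambda\ge2R\sqrt{U_K}$. All sums over $k$ in this proof run over $K<k\le2K$.

\emph{Step 1.} Fix $k$ and write $m=m_{s,k}$. The second expression in \eqref{dy} gives
\[
\|\Delta y_k\|^2\le8\|\Delta c_k^s\|^2+2m^2\|\Delta^2c^s_k\|^2\le(8D_k/m+2mD_k')/\alpha_s .
\]
For indices $j$ with $m_{j,k}\le m$, it also gives $\|\Delta c^j_k\|^2\le2\|\Delta y_k\|^2+2m\,m_{j,k}\|\Delta^2c_k^j\|^2$. The remaining indices contribute at most $D_k/m$ to $X_k$. Thus
\[
X_k\le4\|\Delta y_k\|^2+2mD'_k+D_k/m\le33(D_k/m+mD'_k)/\alpha_s .
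\]
Since $\sum_kD_k\le\frac43R^2$ and $\sum_kD'_k\le\frac43U_K$, we obtain $\sum_kX_k\le44\Lambda$.

\emph{Step 2.} By Lemma~\ref{l:one} and \eqref{res}, $TQ_K\le(R/\sqrt6)\sqrt{4U_K/3}\le\Lambda/4$. The recursion $Q_k=\vartheta Q_{k-1}+\|A\Delta y_k\|^2$ then yields
\[
\sum_kQ_k\le TQ_K+T\|A\|^2\sum_kX_k\le3\Lambda .
\]

\emph{Step 3.} Let $\Theta_k=\langle v_k-v^*,Ay_k\rangle-F(y_k)$. By \eqref{opt} and \eqref{gap},
\[
\langle w_k,y_k-y^*\rangle\le\Theta_k\le\langle v_k-v^*,Ay_k\rangle,
\]
so $|\Theta_k|\le2R\sqrt{U_k}\le\Lambda$ for $k\ge K$. Using $\langle\gamma_{k-1},\Delta y_k\rangle\le F(y_k)-F(y_{k-1})$, we find
\begin{align*}
\|Ay_k\|^2&=\langle v_{k-1}-v^*,Ay_{k-1}\rangle-\langle v_k-v^*,Ay_k\rangle+\langle\gamma_{k-1}+w_{k-1},\Delta y_k\rangle\\
&\le\Theta_{k-1}-\Theta_k+\langle w_{k-1},\Delta y_k\rangle .
\end{align*}
By \eqref{res} and Steps 1 and 2, $\sum_k\|w_{k-1}\|^2\le4U_K+141\Lambda\le145\Lambda$. Therefore
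\[
\sum_k\|Ay_k\|^2\le2\Lambda+\sqrt{145\cdot44}\,\Lambda\le82\Lambda .
\]
As $U_k$ is nonincreasing, the three steps give $KU_{2K}\le\frac54\sum_kV_k\le\frac54(88+82+3)\Lambda\le220\Lambda$.
\end{proof}

\begin{theorem}\label{t:con}
Let Assumptions~\ref{a:g} and~\ref{a:net} and condition \eqref{step} hold. Put
\begin{equation}\label{delta}
\delta_k=\inf_{S:\,\alpha_S>0}\Big\{\frac1{\alpha_Sk}+\frac1{\sqrt{\alpha_S2^Sk}}\Big\}\ \text{ in design (I)},\qquad\delta_k=\frac1k\ \text{ in design (II)}.
\end{equation}
There is an absolute constant $C$ such that, for all $k\ge1$, Algorithm~\ref{A1} satisfies $\sqrt{U_k}\le CR\delta_k$ and
\[
\|y_k\|_W\le C\sqrt{\eta/\rho}\,R\,\delta_k,\qquad
|G(y_k)-G(y^*)|\le C\big(\eta R+\sqrt{\eta/\rho}\,\|\lambda^*\|_{W^\dagger}\big)R\,\delta_k .
\]
\end{theorem}
\begin{proof}
Consider design (I) and fix $S$ with $\alpha_S>0$. Put $x_K=\alpha_SK/1760$ and $\varphi(x)=x^{-2}+2^{-S}x^{-1}$. We show by induction that $U_K\le16R^2\varphi(x_K)$ when $K$ is a power of two. If $x_K\le2$, this follows from $U_K\le4R^2$. Suppose that the claim holds for $K$ and that $x_{2K}>2$. Let $2^s$ be the largest power of two not exceeding $\min\{x_K,2^S\}$. Then $\alpha_s\ge\alpha_S$ and $2^{-s}\le2/x_K+2^{-S}$, so Lemma~\ref{l:key} gives
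\[
U_{2K}\le\frac{2^sU_K+2^{-s}R^2}{8x_K}\le\frac{U_K}8+\frac{R^2\varphi(x_K)}4\le\frac94R^2\varphi(x_K)\le9R^2\varphi(x_{2K}).
\]

In design (II), let $a=10^4$. For $K\ge a$, Lemma~\ref{l:key} with $s=1$ gives $U_{2K}\le U_K/8+a^2R^2/K^2$. The bound $U_K\le16a^2R^2/K^2$ holds for $K\le2a$ because $U_K\le4R^2$, and it follows for all powers of two by induction.

In both designs, the monotonicity of $U_k$ extends the bound to every $k$, at the cost of a factor of four. Hence $\sqrt{U_k}\le CR\delta_k$. The other two bounds follow from \eqref{res}, \eqref{gap} and the identities
\[
\|y_k\|_W=\sqrt{\eta/\rho}\,\|Ay_k\|,\qquad G(y_k)-G(y^*)=\eta F(y_k)+\eta\langle v^*,Ay_k\rangle,\qquad \eta\|v^*\|=\sqrt{\eta/\rho}\,\|\lambda^*\|_{W^\dagger}.\qedhere
\]
\end{proof}

\begin{corollary}\label{c:rates}
In design (I), $\delta_k\le2/\sqrt k$ for every choice of weights. Moreover:
\begin{enumerate}
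\item If $\alpha_1=\dots=\alpha_S=1/S$ and the later weights vanish, then $\delta_k\le2S/k$ for $k\le S2^S$.
\item If $\ell_k>0$ is nondecreasing and $\sum_k1/(k\ell_k)<\infty$, there are weights for which $\delta_k=O(\ell_k/k)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first two bounds are read off from \eqref{delta}. For the last, $\Gamma=\sum_{s\ge0}1/\ell_{2^s}$ is finite by Cauchy's condensation test. Take $\alpha_s=1/(\Gamma\ell_{2^s})$ for $s\ge1$. The choice $S=\lfloor\log_2k\rfloor$ in \eqref{delta} gives $\delta_k\le3/(\alpha_Sk)\le3\Gamma\ell_k/k$.
\end{proof}

If the costs before time zero were fixed and satisfied Assumption~\ref{a:g}, Lemma~\ref{l:one} applied to that phase bounds $R$ independently of $k_0$. The recovery guarantee of design (I) therefore does not deteriorate with the time already spent on the old problem.

The absolute constants above are large and have not been optimized. On unbalanced digraphs, $\kappa$ inherits the exponential worst-case dependence of push-sum on $n$ and $B$. In case (S), the auxiliary mean $J\xi_k$ can grow linearly with $k$, although it cancels in $\lambda_k$.

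\section{Extension to Economic Dispatch}\label{sec:ed}

\subsection{Problem Formulation}
Agent $i$ has an output $x_i\in\mathbb R^p$, a local demand $d_i$, and a cost $f_i$ that includes the indicator of its operating set. The problem is
\begin{equation}\label{ED}
\min_x\ f(x)=\sum_{i=1}^nf_i(x_i)\qquad\text{s.t.}\quad\sum_{i=1}^n(x_i-d_i)=0 .
\end{equation}

\begin{assumption}\label{a:f}
Each $f_i$ is proper, closed and convex. There are a feasible $x^*$ and a vector $y^*=Jy^*$ with $-y^*\in\partial f(x^*)$.
\end{assumption}

Such a pair exists if \eqref{ED} has a solution and Slater's condition holds, that is, some feasible point lies in the relative interior of the domain of $f$ \cite[Section~28]{rock}.

\subsection{Primal-Dual Relationship}
As in \cite{qiu}, let $g_i(y_i)=f_i^*(-y_i)+\langle y_i,d_i\rangle$, where $f_i^*$ is the convex conjugate. With $d$ denoting the stacked demands,
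\begin{equation}\label{conj}
-y\in\partial f(x)\quad\Longleftrightarrow\quad d-x\in\partial G(y).
\end{equation}
Assumption~\ref{a:f} thus implies Assumption~\ref{a:g}, with $\lambda^*=d-x^*$.

\subsection{Algorithm Development}
Algorithm~\ref{A2} carries out the proximal step of $g_i$ without forming a conjugate.

\begin{algorithm}[ht]
\caption{}\label{A2}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} As in Algorithm~\ref{A1}.
\FOR{each iteration $k$}
\STATE Agent $i$ forms $u_{i,k}$ by \eqref{u} and computes $x_{i,k}=\argmin_x\{f_i(x)+\frac{\bar\eta_k}2\|u_{i,k}+(x-d_i)/\bar\eta_k\|^2\}$.
\STATE Agent $i$ sets $y_{i,k}=u_{i,k}+(x_{i,k}-d_i)/\bar\eta_k$.
\STATE Agent $i$ performs \eqref{cup}--\eqref{lup}, using one communication round.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}\label{t:ed}
Let Assumptions~\ref{a:net} and~\ref{a:f} and condition \eqref{step} hold, and define $R$ and $\delta_k$ by \eqref{R} and \eqref{delta}. There is an absolute constant $C$ such that, for all $k\ge1$, Algorithm~\ref{A2} satisfies
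\[
|f(x_k)-f(x^*)|\le C\eta\,(R+\|y^*\|)R\,\delta_k,\qquad\Big\|\sum_{i=1}^n(x_{i,k}-d_i)\Big\|\le C\eta\sqrt n\,R\,\delta_k .
\]
\end{theorem}
\begin{proof}
The optimality condition for $x_k$ is $-y_k\in\partial f(x_k)$. By \eqref{conj}, $\bar\eta_k(u_k-y_k)=d-x_k\in\partial G(y_k)$. Hence $y_k$ is the iterate of Algorithm~\ref{A1}, and \eqref{u} and \eqref{opt} give $x^*-x_k=\eta\gamma_k$. Since $JA=0$,
\[
J(x_k-d)=J(x_k-x^*)=\eta Jw_k .
\]
By \eqref{res}, the mismatch is at most $2\eta\sqrt{nU_k}$, and $|\langle y^*,x_k-x^*\rangle|\le2\eta\|y^*\|\sqrt{U_k}$. Convexity and \eqref{gap} give
\[
0\le f(x_k)-f(x^*)+\langle y^*,x_k-x^*\rangle\le\langle y_k-y^*,x^*-x_k\rangle\le4\eta R\sqrt{U_k}.
\]
The bound on $U_k$ in Theorem~\ref{t:con} finishes the proof.
\end{proof}

\section{Worst-Case Examples}\label{sec:low}
We now show that the rates of design (I) cannot be improved. An algorithm for \eqref{P} is called \emph{linear time-invariant} (LTI) if, started from zero, it has the form
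\begin{equation}\label{lti}
y_{i,k}=\prox_{g_i/\eta_i}\Big(\sum_{j=1}^n\sum_{l=0}^{k-1}K_{ij,l}\,y_{j,k-l}\Big),\qquad k\ge1 .
\end{equation}
The real numbers $\eta_i>0$ and $K_{ij,l}$ do not depend on the costs, and $K_{ij,0}=0$ for $j\ge i$. We impose no sparsity or decay on the coefficients, so centralized and Gauss--Seidel schemes are included. An algorithm with finitely many states has rational series $\sum_lK_{ij,l}\zeta^l$. An algorithm for \eqref{ED} is called LTI if, for $d=0$, it has the form \eqref{lti} with $(x,f)$ in place of $(y,g)$. On a fixed network, iteration \eqref{old} and design (I) of Algorithms~\ref{A1} and~\ref{A2} are LTI.

Let $p=2$. For $\tau>0$, let agents 1 and 2 hold the indicator functions of the lines
\[
\{(a,b):b=\tau(a-1)\}\qquad\text{and}\qquad\{(a,b):b=0\}.
\]
For consensus, all other costs are zero. A KKT pair is then $y_i^*=(1,0)$, $\lambda^*=0$. For dispatch, all other agents hold the indicator of $\{0\}$, and $d=0$. Then $x_1^*=-x_2^*=(1,0)$ and $y^*=0$. In both problems the KKT pair is independent of $\tau$.

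Let $(a_k,b_k)$ be the iterate of agent 1. Then $|b_k|$ is a lower bound on $\|y_{1,k}-y_{2,k}\|$ in the first problem and on the mismatch in the second. Define
\[
e_k=\sup_{\tau>0}|b_k|,\qquad \hat b_\tau(\zeta)=\sum_{k\ge1}b_k\zeta^{k-1}.
\]
Each $e_k$ is finite, because the projection onto the first line is nonexpansive and fixes $(1,0)$ for every $\tau$.

\begin{lemma}\label{l:herg}
Suppose that an LTI algorithm has $\sup_ke_k<\infty$. Then there is an analytic function $H$ on the unit disc, real on $(-1,1)$, with $H(0)=1$ and $u:=\operatorname{Re}H>0$, such that
\begin{equation}\label{N}
\hat b_\tau(\zeta)=\frac{-\tau}{(1-\zeta)(1+\tau^2H(\zeta)^2)},\qquad N(\zeta):=\sup_{\tau>0}|\hat b_\tau(\zeta)|=\frac1{2|1-\zeta|\,u(\zeta)} .
\end{equation}
If the algorithm has finitely many states, then $H^2$ is rational.
\end{lemma}
\begin{proof}
The proximal maps of agents $2,\dots,n$ are linear, diagonal and independent of $\tau$. Eliminate these agents from \eqref{lti}, working with formal power series. This is possible because $(K_{ij,0})$ is strictly lower triangular. The input of agent 1 then has the generating function $(K_a\hat a_\tau,K_b\hat b_\tau)$. Here $K_a$ and $K_b$ are real series without constant term, independent of $\tau$, and rational if there are finitely many states. Projection onto the first line means that
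\[
\hat b_\tau=\tau\Big(\hat a_\tau-\frac1{1-\zeta}\Big),\qquad(1-K_a)\hat a_\tau+\tau(1-K_b)\hat b_\tau=0 .
\]
With $Z=(1-K_b)/(1-K_a)$, we obtain $(1-\zeta)(1+\tau^2Z)\hat b_\tau=-\tau$ and $Z(0)=1$.

By hypothesis, every $\hat b_\tau$ is analytic in the disc. Hence $Z$ is meromorphic there and omits each value $-\tau^{-2}$. By the open mapping theorem it also omits $0$ and $\infty$. Let $H$ be its principal square root. The formula for $N$ follows from
\[
\min_{\tau>0}|\tau^{-1}+\tau H^2|^2=2|H|^2+2\operatorname{Re}(H^2)=4u^2 .\qedhere
\]
\end{proof}

By the Herglotz representation of positive harmonic functions \cite[Chapter~1]{duren}, there is a probability measure $\mu$ on $(-\pi,\pi]$ such that
\[
u(\zeta)=\int P(\zeta,\psi)\,d\mu(\psi),\qquad P(\zeta,\psi)=\frac{1-|\zeta|^2}{|e^{\mathrm i\psi}-\zeta|^2}.
\]
In particular, $u(\zeta)\le2/(1-|\zeta|)$. The measure $\mu$ describes how the algorithm distributes its damping over frequencies. The proof below shows that a fast rate requires a definite share of $\mu$ in each octave.

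\begin{theorem}\label{t:low}
Consider an LTI algorithm for \eqref{P} or \eqref{ED}.
\begin{enumerate}
\item If $e_k=O(\ell_k/k)$ for a nondecreasing sequence with $1\le\ell_k\le k$, then $\sum_k1/(k\ell_k)<\infty$.
\item If the algorithm has finitely many states, then $\limsup_k\sqrt k\,e_k>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $e_k\le C_1\ell_k/k$, so that Lemma~\ref{l:herg} applies. For an integer $s\ge1$, put $\omega=2^{-s}$, $M=\omega^{-6}$, $L=\ell_M$ and $I_s=[\omega/2,4\omega]$. The positive constants $C_j$ and $c_j$ below do not depend on $s$. We shall prove that
\begin{equation}\label{oct}
\mu(I_s)\ge c_0/L\qquad\text{whenever $s$ is large and }L\le2^s .
\end{equation}
No point lies in more than four of the intervals $I_s$, and the indices with $L>2^s$ have $1/L<2^{-s}$. So \eqref{oct} implies $\sum_s1/\ell_{64^s}<\infty$, and the claim follows by condensation.

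\emph{Step 1: variation along a radius.} Let $\omega^3\le\sigma'\le\sigma\le1$. Splitting the power series at $M$, we have, for all $\tau$ and $\phi$,
\begin{align}
\big|\hat b_\tau((1-\sigma')e^{\mathrm i\phi})-\hat b_\tau((1-\sigma)e^{\mathrm i\phi})\big|
&\le C_1L\sum_{j\ge1}\frac{(1-\sigma')^j-(1-\sigma)^j}j+C_1\frac{(1-\sigma')^M}{\sigma'}\notag\\
&\le C_1L\big(1+\log(\sigma/\sigma')\big).\label{osc}
\end{align}
Here we used $(1-\sigma')^M/\sigma'\le1/(M\sigma'^2)\le1$. The same bound holds for the difference of the two values of $N$.

\emph{Step 2: the real axis.} Put $u_0=u(1-\omega)$, $N_0=N(1-\omega)$, $N_1=N(1-\omega/2)$ and $x=u(1-\omega/2)/u_0=2N_0/N_1$. Suppose that $N_0>40C_1L$. Then \eqref{osc} gives $N_1\le1.05N_0$, so $x\ge1.9$. For $\tau=1/u_0$, formula \eqref{N} yields
\[
|\hat b_\tau(1-\omega)|=N_0,\qquad|\hat b_\tau(1-\omega/2)|=\frac{2x}{1+x^2}N_1\le0.9N_0 .
\]
These values differ by more than $4C_1L$, contrary to \eqref{osc}. Hence $N_0\le40C_1L$, that is, $u_0\ge c_1/(\omega L)$.

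\emph{Step 3: comparison of kernels.} Let $\zeta=(1-\sigma)e^{\mathrm i\phi}$ with $0<\sigma\le\omega\le\phi\le2\omega$. Then $\omega/2\le|1-\zeta|\le3\omega$ and $|\zeta-(1-\omega)|\le3\omega$. For all $\psi$, it follows that $|e^{\mathrm i\psi}-\zeta|\le4|e^{\mathrm i\psi}-(1-\omega)|$. For $\psi\notin I_s$, we have $|e^{\mathrm i\psi}-\zeta|\ge\omega/4$, and so $|e^{\mathrm i\psi}-(1-\omega)|\le13|e^{\mathrm i\psi}-\zeta|$. Therefore
\begin{equation}\label{cmp}
u(\zeta)\ge\frac{\sigma u_0}{32\omega},\qquad\int_{\psi\notin I_s}P(\zeta,\psi)\,d\mu(\psi)\le\frac{338\,\sigma u_0}\omega .
\end{equation}

\emph{Step 4: the mass of an octave.} Put $\sigma_0=c_1/(Lu_0)$. By Step 2, $\sigma_0\le\omega$. The first inequality in \eqref{cmp} and \eqref{N} give $N((1-\sigma_0)e^{\mathrm i\phi})\le C_2L$ for $\phi\in[\omega,2\omega]$.

Let $q\in(0,1)$ be a constant, chosen below, and let $\zeta_\phi=(1-q\sigma_0)e^{\mathrm i\phi}$. Since $u_0\le2/\omega$ and $L\le1/\omega$, we have $q\sigma_0\ge qc_1\omega^2/2\ge\omega^3$ for large $s$. By \eqref{osc}, $N(\zeta_\phi)\le C_3L(1+\log(1/q))$. From \eqref{N} and \eqref{cmp} we conclude that
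\[
u(\zeta_\phi)\ge\frac{c_2}{\omega L(1+\log(1/q))},\qquad\int_{\psi\notin I_s}P(\zeta_\phi,\psi)\,d\mu(\psi)\le\frac{338c_1q}{\omega L},
\]
where $c_2$ does not depend on $q$. Fix $q$ so small that the second bound is at most half of the first. Then $\int_{I_s}P(\zeta_\phi,\psi)\,d\mu(\psi)\ge c_3/(\omega L)$. Integrate this over $\phi\in[\omega,2\omega]$. The integral of $P(\zeta_\phi,\psi)$ over a full period of $\phi$ is $2\pi$, so $2\pi\mu(I_s)\ge c_3/L$. This is \eqref{oct}.

2) Suppose that $e_k=o(k^{-1/2})$. Then Lemma~\ref{l:herg} applies, and
\begin{equation}\label{small}
N(\zeta)\le\sum_ke_k|\zeta|^{k-1}=o\big((1-|\zeta|)^{-1/2}\big)\qquad\text{as }|\zeta|\to1 .
\end{equation}
By \eqref{N}, $\sqrt\sigma\,H(1-\sigma)\to\infty$ as $\sigma\downarrow0$, while $H(1-\sigma)\le2/\sigma$. The rational function $H^2$ therefore has a pole of order exactly two at $1$. Hence $H(\zeta)=h/(1-\zeta)+O(1)$ near $1$, for some $h>0$. Along $\zeta=1-\sigma+\mathrm i\sqrt\sigma$, we have $u(\zeta)=O(1)$, $|1-\zeta|\sim\sqrt\sigma$ and $1-|\zeta|\sim\sigma/2$. Thus $\sqrt\sigma\,N(\zeta)$ stays bounded away from zero, which contradicts \eqref{small}.
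\end{proof}

Say that an algorithm \emph{guarantees} a rate if, from a zero start, its objective and feasibility errors are of that order, uniformly over the instances whose KKT pairs and demands lie in any fixed bounded set. The examples embed in every dimension $p\ge2$. Combining Theorems~\ref{t:con}--\ref{t:low} with Corollary~\ref{c:rates} gives the characterization.

\begin{corollary}
Let $n,p\ge2$, fix a connected undirected network, and let $\ell_k$ be nondecreasing with $1\le\ell_k\le k$. For each of problems \eqref{P} and \eqref{ED}, some distributed LTI algorithm guarantees the non-ergodic rate $O(\ell_k/k)$ if and only if
\[
\sum_{k\ge1}\frac1{k\ell_k}<\infty .
\]
No LTI algorithm with finitely many states guarantees a rate $o(1/\sqrt k)$.
\end{corollary}

The last example shows why the filter in \eqref{tup} cannot be replaced by the current Laplacian in \eqref{old}.

\begin{proposition}
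For any $\eta,\rho>0$, there is an instance with $n=p=2$ satisfying Assumption~\ref{a:g}, and a periodic link weight $\varpi_k\in\{1,\frac14\}$, for which \eqref{old} with $t_k=\varpi_k\mathcal Ly_k$ diverges from some initial state with $G(y_0)<\infty$ and $J\lambda_0=0$. Here $\mathcal L$ is the Laplacian of one unit link.
\end{proposition}
\begin{proof}
Let $g_1,g_2$ be the indicators of the lines $b=\pm\tau a$. States of the form $y_1=(a,\tau a)$, $y_2=(a,-\tau a)$, $\lambda_1=-\lambda_2=(0,z)$ are invariant, and they evolve by
\[
\eta(1+\tau^2)\Delta a_k=\tau(z_{k-1}-2\rho\varpi_{k-1}\tau a_{k-1}),\qquad\Delta z_k=-2\rho\varpi_k\tau a_k .
\]
Up to $O(\tau^2)$ per step, this is Euler's method with step $\tau$ for the oscillator $\dot a=z/\eta$, $\dot z=-2\rho\varpi a$. A quarter period with $\varpi=1$ takes $(1,0)$ to $(0,-\sqrt{2\rho\eta})$. A further quarter period with $\varpi=\frac14$ takes it to $(-2,0)$. Hold the two weights alternately for these durations divided by $\tau$, rounded up. As $\tau\to0$, the map over one switching period converges to a matrix with eigenvalue $-2$. Its spectral radius therefore exceeds one for small $\tau$.
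\end{proof}

\section{Conclusion}\label{sec:end}
For closed convex costs with a KKT pair, in dimension at least two, the non-ergodic rate $1/\sqrt k$ is optimal among LTI proximal algorithms with finitely many states. With unrestricted memory, a rate $\ell_k/k$ with nondecreasing $1\le\ell_k\le k$ is attainable exactly when $\sum_k1/(k\ell_k)$ converges. One modified method of multipliers attains all of these rates for consensus optimization and economic dispatch, recovers from changes of the data without a reset, and keeps its rates on uniformly jointly strongly connected digraphs with known out-degrees. With a counter it attains $O(1/k)$. The best dependence of these bounds on the mixing constants of a switching network remains open.

\begin{thebibliography}{99}
\bibitem{shi} W. Shi, Q. Ling, G. Wu, and W. Yin, ``A proximal gradient algorithm for decentralized composite optimization,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015.
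\bibitem{chang} T.-H. Chang, M. Hong, and X. Wang, ``Multi-agent distributed optimization via inexact consensus ADMM,'' \emph{IEEE Trans. Signal Process.}, vol. 63, 2015.
\bibitem{mirror} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Improved convergence rates for distributed resource allocation,'' in \emph{Proc. IEEE CDC}, 2018.
\bibitem{qiu} C. Qiu and Z. Lin, ``Non-ergodic convergence algorithms for distributed consensus and coupling-constrained optimization,'' arXiv:2511.19714, 2025.
\bibitem{he} B. He and X. Yuan, ``On non-ergodic convergence rate of Douglas--Rachford alternating direction method of multipliers,'' \emph{Numer. Math.}, vol. 130, 2015.
\bibitem{davis} D. Davis and W. Yin, ``Convergence rate analysis of several splitting schemes,'' in \emph{Splitting Methods in Communication, Imaging, Science, and Engineering}. Springer, 2016.
\bibitem{golowich} N. Golowich, S. Pattathil, and C. Daskalakis, ``Tight last-iterate convergence rates for no-regret learning in multi-player games,'' in \emph{Proc. NeurIPS}, 2020.
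\bibitem{lieder} F. Lieder, ``On the convergence rate of the Halpern-iteration,'' \emph{Optim. Lett.}, vol. 15, 2021.
\bibitem{lilin} H. Li and Z. Lin, ``Accelerated alternating direction method of multipliers: An optimal $O(1/K)$ nonergodic analysis,'' \emph{J. Sci. Comput.}, vol. 79, 2019.
\bibitem{pu} Y. Pu, M. K. Tam, and L. Timms, ``A fast proximal-gradient algorithm for decentralised optimisation,'' arXiv:2611.13521, 2026.
\bibitem{scaman} K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massouli\'e, ``Optimal algorithms for non-smooth distributed optimization in networks,'' in \emph{Proc. NeurIPS}, 2018.
\bibitem{push} A. Nedi\'c and A. Olshevsky, ``Distributed optimization over time-varying directed graphs,'' \emph{IEEE Trans. Autom. Control}, vol. 60, 2015.
\bibitem{diging} A. Nedi\'c, A. Olshevsky, and W. Shi, ``Achieving geometric convergence for distributed optimization over time-varying graphs,'' \emph{SIAM J. Optim.}, vol. 27, 2017.
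\bibitem{kim} Y.-U. Kim and H.-S. Ahn, ``Distributed optimization with coupled constraints over time-varying digraph,'' arXiv:2604.10422, 2026.
\bibitem{kovalev} D. Kovalev, E. Borodich, A. Gasnikov, and D. Feoktistov, ``Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks,'' arXiv:2405.18031, 2024.
\bibitem{mann} W. R. Mann, ``Mean value methods in iteration,'' \emph{Proc. Amer. Math. Soc.}, vol. 4, 1953.
\bibitem{zhangluo} J. Zhang and Z.-Q. Luo, ``A proximal alternating direction method of multiplier for linearly constrained nonconvex minimization,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{zhangjaillet} J. Zhang and P. Jaillet, ``Multi-timescale primal dual hybrid gradient with application to distributed optimization,'' arXiv:2506.15387, 2025.
\bibitem{yamashita} S. Yamashita, T. Hatanaka, J. Yamauchi, and M. Fujita, ``Passivity-based generalization of primal--dual dynamics for non-strictly convex cost functions,'' \emph{Automatica}, vol. 112, 2020.
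\bibitem{zhu} M. Zhu and S. Mart\'inez, ``Discrete-time dynamic average consensus,'' \emph{Automatica}, vol. 46, 2010.
\bibitem{cai} K. Cai and H. Ishii, ``Average consensus on general strongly connected digraphs,'' \emph{Automatica}, vol. 48, 2012.
\bibitem{bode} H. W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton Univ. Press, 1970.
\bibitem{duren} P. L. Duren, \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\end{thebibliography}

\end{document}
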